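\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\df}{\,\triangleq\,}
\newcommand{\transp}{^{\mathsf{T}}}
\newcommand{\Uo}{\mathfrak{U}_{\circ}}
\newcommand{\sF}{\mathfrak{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sobl}{\mathcal{W}_{\mathrm{loc}}^{2,p}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tc}{{\breve\tau}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

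\begin{document}
\title{\Large On Verification and Policy Iteration for the Average Cost HJB
of Linear Diffusions with Bounded Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider non-degenerate diffusions which, outside a bounded set, have linear
drift, constant noise and an additive control from a compact set.
The running cost is near-monotone and comparable to a quasiconvex function of
polynomial growth. Chains of integrators with saturated input are included.
We prove that the only compatible solution of the average cost HJB equation is
the optimal one. We also prove that policy iteration converges to this solution
from every stable control whose average cost is smaller than the running cost at
infinity. No growth or integrability condition on the initial value function is
needed. Both conclusions can fail without the comparability hypothesis on the cost.
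\end{abstract}

\section{Introduction}

When the running cost is near-monotone and the controls are bounded, the
Hamilton--Jacobi--Bellman equation (HJB) of ergodic control can have a continuum
of solutions that are bounded below. Only one of them carries the optimal cost.
Arapostathis \cite{Ara13} asks how this solution can be recognized, and points out
that policy iteration is not known to find it. We settle both matters for linear
systems with bounded inputs and a class of running costs that contains the
bounded and the positive definite quadratic ones.

The state process in $\RR^{d}$ obeys
\begin{equation}\label{E-sde}
\D X_{t}=b(X_{t},U_{t})\,\D t+\sigma(X_{t})\,\D W_{t}\,,
\end{equation}
where $W$ is a standard Wiener process and $U$ is a non-anticipative control with
values in a compact metric space $\Act$. Given a running cost $c\ge0$, let
$\varrho^{*}$ be the infimum over all controls of
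\[
\limsup_{t\to\infty}\;\frac1t\int_{0}^{t}\Exp\bigl[c(X_{s},U_{s})\bigr]\,\D s\,.
\]
Besides the regularity conditions of Section~\ref{S-data}, we always assume that
$c$ is \emph{near-monotone}:
\[
\varrho^{*}<M^{*}\df\liminf_{\abs{x}\to\infty}\;\min_{u\in\Act}\,c(x,u)\,.
\]
With $a\df\frac12\sigma\sigma\transp$, the HJB equation reads
\begin{equation}\label{E-HJB}
a^{ij}\partial_{ij}V+H(x,\nabla V)=\varrho\,,\qquad
H(x,p)\df\min_{u\in\Act}\,\bigl[b(x,u)\cdot p+c(x,u)\bigr]\,.
\end{equation}
For $\varrho=\varrho^{*}$ it has exactly one solution $V^{*}$ that is bounded
below and vanishes at $0$. A \emph{selector} of $V$ is a measurable
$v\colon\RR^{d}\to\Act$ attaining the minimum in $H(x,\nabla V(x))$.

A stationary Markov control $v$ is \emph{stable} if it makes \eqref{E-sde}
positive recurrent. We then write $\mu_{v}$ for the invariant probability measure,
and set $c_{v}(x)\df c(x,v(x))$ and $\beta(v)\df\int c_{v}\,\D\mu_{v}$.
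Let $\Uo$ be the set of stable $v$ with $\beta(v)<M^{*}$. If $M^{*}=\infty$,
this is the set of all stable controls of finite cost. Each $v\in\Uo$ has a
relative value function $\Psi^{v}$, which is recalled in Theorem~\ref{T-known}.

\subsection{Spurious solutions of the HJB}

The following is a variant of the example in \cite[Section~3.8.1]{book}.
Let $\D X_{t}=U_{t}\,\D t+\sqrt2\,\D W_{t}$, $\Act=[-1,1]$ and $c=\abs{x}$.
For every $\varrho\ge1$ the nonnegative function
\begin{equation}\label{E-Vrho}
V_{\varrho}(x)\df\tfrac12x^{2}+(\varrho-1)\bigl(\E^{\abs{x}}-1-\abs{x}\bigr)
\end{equation}
solves $V''-\abs{V'}+\abs{x}=\varrho$. Since $\varrho^{*}$ is not known in
advance, one wants a test for optimality that does not refer to it.
The test proposed in \cite{Ara13} is the following.

\begin{defn}
A solution $(V,\varrho)$ of \eqref{E-HJB}, with $V\in\Cc^{2}(\RR^{d})$ bounded
below and $\varrho<M^{*}$, is \emph{compatible} if $\beta(v)=\varrho$ for some
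selector $v$ of $V$.
\end{defn}

Theorem~1.1 of \cite{Ara13} asserts that compatible pairs are optimal when $c$ is
bounded. Its proof freezes the control outside a ball of radius $R$ and uses Dini's
theorem to conclude that the resulting optimal costs tend to $\varrho^{*}$.
But Dini's theorem requires the limit function to be continuous, and continuity at
zero discount is precisely the assertion in question. It is also remarked in
\cite[Section~1.1]{ABP} that such truncations do not give nearly optimal controls
in general. We therefore make no use of that theorem.

Compatible pairs are the equilibria of the policy iteration algorithm (PIA).
We state the algorithm in a form that allows the improvement to be confined to a
ball. The usual PIA corresponds to $R_{k}\equiv\infty$.

\begin{alg}[Policy Iteration]\label{A-PIA}
Choose $v_{0}\in\Uo$ and radii $R_{k}\in(0,\infty]$ with $R_{k}\to\infty$.
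For $k=0,1,\dotsc$:
\begin{itemize}
\item[1)] Evaluate $V_{k}\df\Psi^{v_{k}}$ and $\varrho_{k}\df\beta(v_{k})$.
\item[2)] Let $v_{k+1}$ agree with a selector of $V_{k}$ on $\{\abs{x}<R_{k}\}$,
and with $v_{k}$ elsewhere.
\end{itemize}
\end{alg}

As observed in \cite[Section~IV]{Ara13}, uniqueness of the equilibrium would not
by itself give convergence to the optimum, because the limit of the iterates might
not be an equilibrium. A transfinite recursion is proposed there for this reason.

\subsection{The main results}

We work under two structural hypotheses.
\begin{itemize}
\item[(H1)] There are a matrix $A$, an invertible matrix $\Sigma$, a continuous
$g\colon\Act\to\RR^{d}$ and $r_{0}\ge0$ such that
$b(x,u)=Ax+g(u)$ and $\sigma(x)=\Sigma$ for $\abs{x}\ge r_{0}$.
\item[(H2)] There are constants $\kappa,m\ge1$ and a continuous quasiconvex
function $w$ such that, for all $x$ and $u$,
\[
1\le w(x)\le\kappa(1+\abs{x})^{m}\,,\qquad
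\kappa^{-1}w(x)\le1+c(x,u)\le\kappa\,w(x)\,.
\]
\end{itemize}
Quasiconvex means that the sublevel sets are convex. The cost itself need not have
any convexity: (H2) holds for every bounded cost, and whenever $1+c$ is comparable
to a power of $1+\abs{x}$. We impose nothing on $A$ and $g$ beyond what is implied
by near-monotonicity. A basic example is the saturated double integrator
\begin{equation}\label{E-double}
\D X^{1}_{t}=X^{2}_{t}\,\D t+\D W^{1}_{t}\,,\quad
\D X^{2}_{t}=U_{t}\,\D t+\D W^{2}_{t}\,,\quad
\Act=[-1,1]\,,\quad c=\abs{x}^{2}+u^{2}\,.
\end{equation}

\begin{thm}\label{T-ver}
Assume (H1) and (H2). Let $(V,\varrho)\in\Cc^{2}(\RR^{d})\times\RR$ solve
\eqref{E-HJB}, with $V$ bounded below and $V(0)=0$. The following are equivalent.
\begin{itemize}
\item[(a)] $(V,\varrho)=(V^{*},\varrho^{*})$.
\item[(b)] $(V,\varrho)$ is compatible.
\item[(c)] $V\le C(1+\abs{\Psi^{v}})$ for some $v\in\Uo$ and some constant $C$.
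\item[(d)] $V$ has at most polynomial growth.
\end{itemize}
\end{thm}

The control in (c) need not be related to $V$ in any way. This is what allows us
to identify the limit of the PIA.

\begin{thm}\label{T-PIA}
Assume (H1) and (H2). For every $v_{0}\in\Uo$, and every choice of radii and
selectors in Algorithm~\ref{A-PIA}, we have $\varrho_{k}\downarrow\varrho^{*}$,
and $(V_{k},\nabla V_{k})\to(V^{*},\nabla V^{*})$ uniformly on compact sets.
In particular, every $v_{0}\in\Uo$ can be changed on a bounded set so that its
cost comes arbitrarily close to $\varrho^{*}$.
\end{thm}

Both theorems can fail if (H2) is dropped, and the PIA can then converge to a pair
that is not an equilibrium (Proposition~\ref{P-ex}).

\subsection{Earlier work and the method}

For unconstrained linear--quadratic problems, convergence of the PIA from a
stabilizing linear feedback goes back to Kleinman \cite{Kleinman}.
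For near-monotone costs, Meyn \cite{Meyn} proved in discrete time that the
iterates are nearly decreasing and hence converge. Diffusions are treated in
\cite{Ara12}. Optimality of the limit is obtained in these works under further
hypotheses. The usual argument needs, for instance, $V_{0}$ to be integrable under
an optimal invariant measure. This is not automatic for linear systems, since a
control in $\Uo$ may trap the state in remote regions for very long times.
For recent results on discounted problems with unbounded coefficients and a large
discount rate see \cite{WZ}.

The main step here is (c)$\Rightarrow$(d). A system started at $y$ can copy the
inputs that $v$ applies to a system started at $0$. The two states then differ by
$\E^{At}y$, which is in general unbounded, as in \eqref{E-double}.
We remove the difference by a change of measure. Such couplings go back to
\cite{ATW}, and the decay of the required energy over long horizons is the
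property studied in \cite{PZ}. Related large time estimates give Liouville
theorems for Ornstein--Uhlenbeck operators \cite{Priola,KLT}. The difficulty in
our setting is that the cost of an excursion under $v$ is only known to be
integrable, so the density has to stay \emph{bounded}. We achieve this by
abandoning the coupling whenever the density grows, and starting again more slowly.

Section~\ref{S-not} collects notation and known facts. Theorem~\ref{T-ver} is
proved in Section~\ref{S-main}. Section~\ref{S-PIA} contains the proof of
Theorem~\ref{T-PIA} and the examples, and Section~\ref{S-concl} concludes.

\section{Notation, Assumptions and Some Known Results}\label{S-not}

We write $B_{r}$ for the open ball of radius $r$ about $0$, and $\Ind$ for
indicator functions. Repeated indices in \eqref{E-HJB} are summed.
In the Sobolev space $\Sobl$ the exponent $p>d$ is arbitrary. The letter $C$
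stands for a positive constant that may change from line to line. It may depend on
the model and on the given $V$ and $v$, but not on initial states, time horizons
or iteration indices. Subscripts indicate further dependence.

\subsection{Conditions on the coefficients}\label{S-data}

The functions $b$, $\sigma$ and $c$ are continuous, and locally Lipschitz in $x$
uniformly in $u$. The first two grow at most linearly, and $a(x)$ is positive
definite for every $x$. Put $L^{u}f\df a^{ij}\partial_{ij}f+b(x,u)\cdot\nabla f$,
and define $L^{v}$ by substituting $u=v(x)$. Under a stationary Markov control,
\eqref{E-sde} has a unique strong solution \cite{GK}, which is a strong Markov
process. Its law from $x$ is denoted by $\Prob^{v}_{x}$. It\^o's formula is valid
for functions in $\Sobl$ \cite[p.~122]{Krylov}.

\subsection{Relative value functions}

Parts (a) and (c) below are in
\cite[Theorems~3.4.7, 3.6.6, 3.6.10 and Lemma~3.7.8]{book}; for (c) see also
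\cite[Lemma~3.2 and Section~IV]{Ara13}. Part (b) is the Foster--Lyapunov criterion.

\begin{thm}\label{T-known}
\begin{itemize}
\item[(a)] Every stable $v$ satisfies $\beta(v)\ge\varrho^{*}$. For
$\varrho=\varrho^{*}$, \eqref{E-HJB} has a unique solution
$V^{*}\in\Cc^{2}(\RR^{d})$ that is bounded below and vanishes at $0$. Each selector
$v^{*}$ of $V^{*}$ is stable, and $\beta(v^{*})=\varrho^{*}$.
\item[(b)] If $V\in\Sobl(\RR^{d})$ is bounded below and
$L^{v}V+c_{v}\le\varrho<M^{*}$ a.e., then $v$ is stable and $\beta(v)\le\varrho$.
\item[(c)] For $v\in\Uo$ the equation $L^{v}\Psi+c_{v}=\beta(v)$ has a unique
solution $\Psi^{v}\in\Sobl(\RR^{d})$ that is bounded below and vanishes at $0$.
If $\tc$ is the hitting time of $\overline B_{r}$, $r>0$, then
\begin{equation}\label{E-rep}
\Psi^{v}(x)=\Exp^{v}_{x}\biggl[\int_{0}^{\tc}\bigl(c_{v}(X_{t})-\beta(v)\bigr)\,\D t
+\Psi^{v}(X_{\tc})\biggr]\,.
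\end{equation}
\end{itemize}
\end{thm}

Assume now (H1) and (H2), and let $v\in\Uo$. Fix a closed ball
$B=\overline B_{r}$, $r>r_{0}$, outside which $c-\beta(v)\ge\varepsilon(1+c)$ for
some $\varepsilon>0$. With $\tc$ the hitting time of $B$, define
\[
G^{v}(x)\df\Exp^{v}_{x}\biggl[\int_{0}^{\tc}w(X_{t})\,\D t\biggr]\,.
\]
By \eqref{E-rep} and (H2),
\begin{equation}\label{E-equiv}
C^{-1}(1+G^{v})\le1+\abs{\Psi^{v}}\le C(1+G^{v})\,.
\end{equation}
Thus $G^{v}$ is locally bounded. It is an increasing limit of solutions of
Dirichlet problems on annuli, so it lies in $\Sobl(\RR^{d}\setminus B)$ and
satisfies $L^{v}G^{v}=-w$ there. If $S$ is a finite stopping time and $\tc(S)$ is
the first time $t\ge S$ with $X_{t}\in B$, the strong Markov property gives
\begin{equation}\label{E-Markov}
G^{v}(X_{S})=\Exp^{v}_{x}\biggl[\int_{S}^{\tc(S)}w(X_{t})\,\D t\biggm|\sF_{S}\biggr]\,.
\end{equation}
In particular, the family $\{G^{v}(X_{S}):S\le\tc\}$ is uniformly integrable.

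\section{Proof of the Verification Theorem}\label{S-main}

Theorem~\ref{T-ver} rests on the following property of subsolutions.

\begin{thm}\label{T-comp}
Assume (H1) and (H2). Let $V\in\Cc^{2}(\RR^{d})$ be bounded below and satisfy
$L^{u}V\ge-Cw$ for all $u\in\Act$.
\begin{itemize}
\item[(i)] If $V\le C(1+G^{v})$ for some $v\in\Uo$, then $V$ has at most
polynomial growth.
\item[(ii)] If $V$ has at most polynomial growth, then $V\le C_{v}(1+G^{v})$ for
every $v\in\Uo$.
\end{itemize}
\end{thm}

\subsection{Reduction to a linear model}

Fix $v\in\Uo$ and write $G=G^{v}$. Let $K$ be the convex hull of $g(\Act)$, and put
\[
\cL^{k}f\df\tfrac12\operatorname{trace}(\Sigma\Sigma\transp\nabla^{2}f)
+(Ax+k)\cdot\nabla f\,,\qquad k\in K\,.
\]
This expression is affine in $k$, and $\cL^{k}V$ is bounded on $B_{r_{0}}\times K$.
After adding a constant to $V$ and rescaling it, we may therefore assume that
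\begin{equation}\label{E-sub}
V\ge0\,,\qquad\cL^{k}V\ge-w\quad\text{on }\RR^{d}\,,\quad\forall k\in K\,.
\end{equation}
A \emph{$K$-trajectory} is a solution of
$\D X_{t}=(AX_{t}+k_{t})\,\D t+\Sigma\,\D W_{t}$ with $k$ progressively measurable
and $K$-valued. The function $G$ does not depend on the coefficients inside $B$.
So, until Theorem~\ref{T-comp} is proved, we let $\Prob^{v}_{x}$ refer to the
$K$-trajectory with $k_{t}=g(v(X_{t}))$, and we call its generator $\cL^{v}$.
Formula \eqref{E-Markov} remains valid. Since $\Exp^{v}_{x}[\tc]\le G(x)<\infty$,
this process is positive recurrent.

Let $\bar G\df\chi G$, where $\chi$ is smooth, takes values in $[0,1]$, vanishes
near $B$ and equals $1$ outside a compact set. Then $\bar G\in\Sobl(\RR^{d})$,
$0\le G-\bar G\le C$ and $\abs{\cL^{v}\bar G+w}\le C$. By It\^o's formula and
Fatou's lemma, integrable stopping times $S\le S'$ satisfy
\begin{equation}\label{E-Dynkin}
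\Exp^{v}_{x}\biggl[\bar G(X_{S'})+\int_{S}^{S'}w(X_{t})\,\D t\biggm|\sF_{S}\biggr]
\le\bar G(X_{S})+C\Exp^{v}_{x}\bigl[S'-S\bigm|\sF_{S}\bigr]\,.
\end{equation}

Let $\Pi$ be the spectral projection of $A$ for the eigenvalues on the imaginary
axis, and let $F$ be the span of $K-K$. Positive recurrence forces the conditions
familiar from deterministic stabilization with bounded inputs \cite{SSY}.

\begin{lem}\label{L-str}
No eigenvalue of $A$ has positive real part. The system $\dot y=Ay+\Pi k$,
$k\in F$, is controllable on $\Pi\RR^{d}$. There is $\bar x$ such that $-A\bar x$
lies in the relative interior of $K$.
\end{lem}

\begin{IEEEproof}
Let $X$ be stationary under $v$. If $\ell\in\mathbb{C}^{d}\setminus\{0\}$ and
$\ell\transp A=\alpha\ell\transp$, then
\[
\E^{-\alpha t}\ell\transp X_{t}-\ell\transp X_{0}
=\int_{0}^{t}\E^{-\alpha s}\ell\transp k_{s}\,\D s
+\int_{0}^{t}\E^{-\alpha s}\ell\transp\Sigma\,\D W_{s}\,.
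\]
Suppose $\operatorname{Re}\alpha>0$ and let $t\to\infty$. We find that the sum of
$\ell\transp X_{0}$ and an independent non-constant Gaussian variable is bounded,
which is impossible.

If $\operatorname{Re}\alpha=0$, the left side is tight in $t$, while the variance of
the Gaussian term diverges. Hence the first integral is not deterministic, and
$\ell$ does not annihilate $F$. Controllability follows from the Hautus test.

Finally, suppose the range of $A$ misses the relative interior of $K$.
Separation gives a real $\ell\ne0$ with $\ell\transp A=0$ and $\ell\transp k\ge0$
on $K$. Then $\ell\transp(X_{t}-X_{0})\ge\ell\transp\Sigma W_{t}$, contradicting
tightness.
\end{IEEEproof}

We move the origin to $\bar x$, which replaces $K$ by $K+A\bar x$.
\emph{Thus $0$ is in the relative interior of $K$.} The weight $w$ is still
quasiconvex and of polynomial growth, and the position of $B$ will play no role.

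\subsection{Steering and moment estimates}

Choose a complex Jordan basis for $A$ that is invariant under conjugation.
Denote the coordinates of $x$ by $x_{i,j}$, where $i$ labels the blocks and
$j\ge0$, so that $(Ax)_{i,j}=\alpha_{i}x_{i,j}+x_{i,j-1}$ with $x_{i,-1}\df0$.
For $T\ge1$ define a Euclidean norm on $\RR^{d}$ by
\[
\abs{x}_{T}^{2}\df\sum_{i,j}T^{-2j}\abs{x_{i,j}}^{2}\,.
\]
It is non-increasing in $T$. Since $\operatorname{Re}\alpha_{i}\le0$, this norm and
its inner product satisfy
\begin{equation}\label{E-norm}
\abs{x}_{T}\le C\abs{x}\,,\qquad\abs{x}\le CT^{d}\abs{x}_{T}\,,\qquad
\langle Ax,x\rangle_{T}\le T^{-1}\abs{x}_{T}^{2}\,.
\end{equation}
Hence $\abs{\E^{At}x}_{T}\le\E^{t/T}\abs{x}_{T}$ for $t\ge0$.
On $\Pi\RR^{d}$ the same holds with $-A$ in place of $A$.

The next lemma steers a vector to $0$ in such a way that an interruption does
almost no harm when measured on a longer time scale.

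\begin{lem}\label{L-steer}
There are norms $\norm{\cdot}_{T}$, $T\ge1$, with
$\abs{y}_{T}\le\norm{y}_{T}\le C\abs{y}_{T}$ and the following property.
For each $T\ge1$ and $y\in\RR^{d}$ there is a continuous input
$\xi\colon[0,T]\to\RR^{d}$, linear in $y$, such that the solution of
$\dot Y=AY+\xi$, $Y_{0}=y$, satisfies $Y_{T}=0$ and
\[
\abs{\xi_{t}}\le\frac{C}{T}\abs{y}_{T}\,,\qquad
\norm{Y_{t}}_{T'}\le\Bigl(1+\frac{CT}{T'}\Bigr)\norm{y}_{T}
\qquad\forall t\in[0,T]\,,\ \forall T'\ge T\,.
\]
\end{lem}

\begin{IEEEproof}
Consider one block, of size $n$ and eigenvalue $\alpha$, and drop the index $i$.
We apply the input to the coordinate $j=0$ only. Write the $j$th coordinate of
$Y_{t}$ as $\E^{\alpha t}T^{j}\eta_{j}(t/T)$. The equations become
$\eta_{j}'=\eta_{j-1}$ on $[0,1]$ for $j\ge1$, and the input is
$\E^{\alpha t}T^{-1}\eta_{0}'(t/T)$. We look for
\[
\eta_{0}=\sum_{j<n}T^{-j}y_{j}\,\phi_{j}\,,
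\]
with smooth real $\phi_{j}$ that do not depend on $T$ or $y$. We need
$\phi_{0}(0)=1$, $\phi_{j}(0)=0$ for $j\ge1$, and $\phi_{j}(1)=0$ for all $j$.
For $1\le l<n$ we have
\[
\eta_{l}(1)=\sum_{j=1}^{l}\frac{T^{-j}y_{j}}{(l-j)!}
+\int_{0}^{1}\frac{(1-s)^{l-1}}{(l-1)!}\,\eta_{0}(s)\,\D s\,.
\]
So the conditions $\eta_{l}(1)=0$ prescribe the moments of order at most $n-2$ of
each $\phi_{j}$, and those of $\phi_{0}$ must vanish. Any such list of moments is
realized by a smooth function with compact support in $(\frac12,1)$ that depends
linearly on the list. This gives $\phi_{j}$ for $j\ge1$. For $\phi_{0}$, start with
a smooth $[0,1]$-valued function that equals $1$ at $0$ and is supported in
$[0,\delta]$. Its moments are $O(\delta)$, and we cancel them on $(\frac12,1)$.
For small $\delta$ this gives $\abs{\phi_{0}}\le1$.

We use the same $\phi_{j}$ for conjugate blocks, so that $\xi$ and $Y$ are real.
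Put $[y]_{0}^{2}\df\sum_{i}\abs{y_{i,0}}^{2}$ and
$[y]_{T}^{2}\df\abs{y}_{T}^{2}-[y]_{0}^{2}$. As $\abs{\E^{\alpha t}}\le1$, we obtain
the bound on $\xi$ and, for some $C_{0}\ge1$,
\[
[Y_{t}]_{0}\le[y]_{0}+C_{0}[y]_{T}\,,\qquad[Y_{t}]_{T}\le C_{0}\abs{y}_{T}\,.
\]
It remains to set $\norm{y}_{T}\df[y]_{0}+C_{0}[y]_{T}$ and to use
$[\,\cdot\,]_{T'}\le(T/T')[\,\cdot\,]_{T}$.
\end{IEEEproof}

\begin{lem}\label{L-mom}
Let $X$ be a $K$-trajectory from $x$. For all $q,T\ge1$,
\[
\Exp\Bigl[\sup_{t\le2T}\E^{q\abs{X_{t}}_{T}}\Bigr]\le\E^{C_{q}(T+\abs{x}_{T})}\,.
\]
If $\abs{x}_{T}\le T$, then
$\Exp\bigl[\sup_{t\le2T}\abs{X_{t}}^{q}\bigr]\le C_{q}T^{q(d+1)}$.
Both statements also hold with $\Pi X$ and $\Pi x$ in place of $X$ and $x$.
\end{lem}

\begin{IEEEproof}
Let $f(x)\df(1+\abs{x}_{T}^{2})^{1/2}$. Its first and second derivatives are bounded
uniformly in $T$, and $Ax\cdot\nabla f\le f/T$ by \eqref{E-norm}. Hence
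$\E^{-t/T}f(X_{t})\le f(x)+Ct+M_{t}$, where $M$ is a continuous martingale with
$\langle M\rangle_{t}\le Ct$. Doob's inequality gives the first bound.
If $\abs{x}_{T}\le T$, that bound shows that $\sup_{t\le2T}\abs{X_{t}}_{T}$ exceeds
$CT+s$ with probability at most $\E^{-s}$. The second bound now follows from
\eqref{E-norm}. For $\Pi X$ use $f(\Pi x)$.
\end{IEEEproof}

The restriction of $A$ to $\ker\Pi$ is Hurwitz. Let $h(x)$ be $1$ plus a quadratic
Lyapunov function for this restriction, evaluated at $x-\Pi x$, so that
$Ax\cdot\nabla h\le-2\gamma(h-1)$ for some $\gamma>0$. For $q\ge1$ we get
$\cL^{k}h^{q}\le-2q\gamma h^{q}+C_{q}h^{q-1/2}$. Thus, for some $r_{q}\ge1$,
\begin{equation}\label{E-h}
\cL^{k}h^{q}\le-q\gamma h^{q}+C_{q}\Ind\{h\le r_{q}\}\qquad\forall k\in K\,.
\end{equation}

We next show that $G$ grows at most exponentially, whatever the control $v$.

\begin{lem}\label{L-exp}
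$G(x)\le\exp\bigl(C(T+\abs{x}_{T})\bigr)$ for all $x\in\RR^{d}$ and $T\ge1$.
\end{lem}

\begin{IEEEproof}
We first prove that
\begin{equation}\label{E-crude}
G(z)\le\exp\bigl(C(T+\abs{z}_{T}+h(z))\bigr)\,.
\end{equation}
Replacing $T$ by $T+\abs{z}_{T}$, we may assume $\abs{z}_{T}\le T$, so that
$\abs{z}\le CT^{d+1}$. The Gaussian vector
$\Xi_{T}\df\int_{0}^{T}\E^{A(T-t)}\Sigma\,\D W_{t}$ has a covariance $Q_{T}$ with
$C^{-1}I\le Q_{T}\le CT^{2d}I$. The number $z\transp Q_{T}^{-1}z$ is the least
energy $\int_{0}^{T}\abs{\Sigma^{-1}\xi_{t}}^{2}\,\D t$ of an input that steers
$\dot Y=AY+\xi$ from $0$ to $z$. The point $\Pi z$ is reached by the negative of
the input of Lemma~\ref{L-steer} for $y=\E^{-AT}\Pi z$, and this input is bounded
by $C$. The point $z-\Pi z$ is reached during the last unit of time with energy at
most $Ch(z)$. Therefore $z\transp Q_{T}^{-1}z\le C(T+h(z))$.

Let $D$ be the ball with center $z$ and radius $(1+\abs{z})^{-1}$. From the Gaussian
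density, Girsanov's theorem and the Cauchy--Schwarz inequality we obtain
\[
\E^{-C(T+h(z))}\le\Prob(\Xi_{T}\in D)^{2}\le\E^{CT}\Prob^{v}_{0}(X_{T}\in D)\,.
\]
Also $\Exp^{v}_{0}[\bar G(X_{T})]\le CT$ by \eqref{E-Dynkin}. Hence
$\inf_{D}\bar G\le\E^{C(T+h(z))}$. After $D$ is rescaled to unit size, the drift
is bounded on the concentric ball of radius $4$, uniformly in $z$. Harnack's
inequality \cite[Theorems~8.17 and~8.18]{GT} thus gives
$\bar G(z)\le C\bigl(\inf_{D}\bar G+(1+\abs{z})^{m}\bigr)$, and \eqref{E-crude}
follows.

To remove $h$ from the exponent, take $q\ge1$, and $R\ge r_{q}$ so large that
$B\subset\{h\le R\}$. Let $S$ be the hitting time of $\{h\le R\}$. Then $S\le\tc$,
and so
\[
G(x)=\Exp^{v}_{x}\biggl[\int_{0}^{S}w(X_{t})\,\D t+G(X_{S})\biggr]\,.
\]
By \eqref{E-h}, $\Prob^{v}_{x}(S\ge n)\le h(x)^{q}\E^{-q\gamma n}$.
On $\{n\le S<n+1\}$, \eqref{E-crude} and \eqref{E-norm} bound the variable in
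brackets by
\[
C_{R}\sup_{t\le T+n}\exp\bigl(C_{1}(T+n+\abs{X_{t}}_{T+n})\bigr)\,,
\]
where $C_{1}$ does not depend on $q$ or $R$. The Cauchy--Schwarz inequality and
Lemma~\ref{L-mom} yield
\[
G(x)\le C_{R}\,h(x)^{q/2}\sum_{n\ge0}\E^{-q\gamma n/2}\,\E^{C_{2}(T+n+\abs{x}_{T})}\,,
\]
again with $C_{2}$ independent of $q$ and $R$. Choose $q>2C_{2}/\gamma$, and note
that $h(x)^{1/2}\le C(1+T^{d}\abs{x}_{T})$.
\end{IEEEproof}

The last lemma says that an arbitrarily small share of the control suffices to
absorb the noise. Open-loop controls applied over blocks of time are used for a
similar purpose in \cite{Ramponi}, for Lyapunov stable systems. Here the block
length depends on the state.

\begin{lem}\label{L-noise}
Let $\varepsilon\in(0,1]$, $z\in\RR^{d}$, and let $W$ be a Wiener process for a
filtration $(\sF_{t})$. There is an $\varepsilon K$-trajectory $N$ from $z$, whose
input is a non-anticipative functional of $W$, such that
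\[
\Exp\biggl[\abs{N_{S}}^{q}+\int_{0}^{S}\abs{N_{t}}^{q}\,\D t\biggr]
\le C_{q,\varepsilon}\bigl((1+\abs{z})^{q'}+\Exp[S]\bigr)\,,\qquad q'\df q(d+1)+1\,,
\]
for every $q\ge1$ and every integrable $(\sF_{t})$-stopping time $S$.
\end{lem}

\begin{IEEEproof}
Constants in this proof may depend on $q$ and $\varepsilon$. For $N-\Pi N$ the
estimate follows from \eqref{E-h}, whatever the input. We turn to $\Pi N$.

The set $\varepsilon K$ contains a neighborhood of $0$ in $F$. By controllability,
the effect on $\Pi Y$ of a uniformly small input over a unit interval can be
reproduced by an input with values in $\varepsilon K$. Apply this to the input of
Lemma~\ref{L-steer}, one unit interval at a time. We obtain $\delta\in(0,1]$ such
that, if $n$ is a positive integer and $\abs{\Pi x}_{n}\le\delta n$, some
$\varepsilon K$-valued input, linear in $x$, takes the noiseless system from $x$
to $\ker\Pi$ at time $n$. Let $n(x)$ be the least positive integer with
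$\abs{\Pi x}_{n}\le\delta n$. Then $n(x)\le C(1+\abs{x})$.

Set $t_{0}=0$, $n_{i}\df n(N_{t_{i}})$ and $t_{i+1}\df t_{i}+n_{i}$, and use the
above input on $[t_{i},t_{i+1})$. Given $\sF_{t_{i}}$, the vector $\Pi N_{t_{i+1}}$
is centered Gaussian with the law of $\Pi\Xi_{n_{i}}$. For an integer
$l\ge n_{i}/2$, \eqref{E-norm} shows that its mean square in the norm
$\abs{\cdot}_{l}$ is at most $Cl$. Consequently
\[
\Prob(n_{i+1}>l\mid\sF_{t_{i}})
\le\Prob\bigl(\abs{\Pi N_{t_{i+1}}}_{l}>\delta l\bigm|\sF_{t_{i}}\bigr)\le2\E^{-l/C}\,,
\]
which gives $\Exp[n_{i+1}^{q'}\mid\sF_{t_{i}}]\le\frac34n_{i}^{q'}+C$.
Put $e_{i}\df\Exp\bigl[n_{i}^{q'}\Ind\{t_{i}\le S\}\bigr]$. Since $t_{i}\ge i$, we
have $e_{i+1}\le\frac34e_{i}+C\Prob(S\ge i)$, and therefore
$\sum_{i}e_{i}\le C\bigl(n(z)^{q'}+\Exp[S]\bigr)$. Finally, by Lemma~\ref{L-mom},
\[
\Exp\biggl[\abs{\Pi N_{S}}^{q}+\int_{0}^{S}\abs{\Pi N_{t}}^{q}\,\D t\biggr]
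\le\sum_{i}\Exp\Bigl[\Ind\{t_{i}\le S\}(1+n_{i})
\sup_{t_{i}\le t\le t_{i+1}}\abs{\Pi N_{t}}^{q}\Bigr]\le C\sum_{i}e_{i}\,.
\]
This completes the proof.
\end{IEEEproof}

\begin{rem}
This proof uses only the conclusions of Lemma~\ref{L-str}, which are evident for
\eqref{E-double}. So in that example $\varrho^{*}<\infty=M^{*}$, and the cost is
indeed near-monotone.
\end{rem}

\subsection{A coupling with bounded density}

\begin{IEEEproof}[Proof of Theorem~\ref{T-comp}\,(i)]
Fix $y\in\RR^{d}$, and put $\rho\df1+\abs{y}$ and $T_{j}\df\rho^{2}2^{j^{2}}$ for
$j\ge0$. Note that $T_{0}+\dotsb+T_{j}\le2T_{j}$. Let $X$ be the process controlled
by $v$ from $0$. We construct an input $\xi$, together with the solutions of
\[
\dot Y=AY+\xi\,,\quad Y_{0}=y\,,\qquad
\D Z_{t}=-Z_{t}\,(\Sigma^{-1}\xi_{t})\cdot\D W_{t}\,,\quad Z_{0}=1\,.
\]

\emph{Step 1: successive attempts.}
Let $S_{0}=0$. Attempt $j$ begins at time $S_{j}$ and uses the input of
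Lemma~\ref{L-steer} for the vector $Y_{S_{j}}$ and the horizon $T_{j}$. It
\emph{fails} if $Z_{t}/Z_{S_{j}}$ reaches $\exp(2^{-j})$ before time $S_{j}+T_{j}$.
In that case $S_{j+1}$ is the time at which this happens, and the next attempt
begins. Otherwise we stop, and set $S_{l}\df S_{j}+T_{j}$ for all $l>j$.
Let $\Omega_{j}\in\sF_{S_{j}}$ be the event that attempt $j$ takes place, and let
$\theta\df\lim_{j}S_{j}$.

By construction $Z\le\E^{2}$ up to time $\theta$. Since
$\sum_{j}T_{j}/T_{j+1}<\infty$, Lemma~\ref{L-steer} gives
$\norm{Y_{S_{j}}}_{T_{j}}\le C\rho$ with $C$ independent of $j$. Thus during
attempt $j$, even if it were not interrupted,
\begin{equation}\label{E-xi}
\abs{\xi_{t}}\le C\rho/T_{j}\,,\qquad\abs{Y_{t}}\le CT_{j}^{d+1}\,.
\end{equation}
The quadratic variation of $\log Z$ over this attempt is then at most
$C\rho^{2}/T_{j}$. By the exponential martingale inequality, for $\Lambda>0$,
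\begin{equation}\label{E-tail}
\Prob\bigl(Z_{t}/Z_{S_{j}}\text{ reaches }\E^{\Lambda}\text{ in attempt }j\bigr)
\le\exp\bigl(-\Lambda^{2}T_{j}/(C\rho^{2})\bigr)\,.
\end{equation}
In particular $\Prob(\Omega_{j+1})\le\exp(-2^{j^{2}-2j}/C)$, so that
\begin{equation}\label{E-sum}
\sum_{j\ge0}T_{j}^{q}\,\Prob(\Omega_{j})^{1/2}\le C_{q}\,\rho^{2q}\qquad\forall q\ge1\,.
\end{equation}
It follows that $\Exp[\theta]\le C\rho^{2}$.

\emph{Step 2: a bounded horizon.}
Fix $n$, and modify the scheme by letting attempt $n$ run to its end in all cases.
Denote the resulting processes by $Y^{n}$ and $Z^{n}$, both stopped at
$\theta_{n}\df S_{n}+T_{n}\Ind_{\Omega_{n}}\le2T_{n}$. Then $Y^{n}_{\theta_{n}}=0$,
and $\theta_{n}=\theta$ outside $\Omega_{n}$. Let
$\zeta_{n}\df Z^{n}_{\theta_{n}}/Z_{S_{n}}$. By \eqref{E-xi}, the fourth moments of
$\zeta_{n}$ and $\sup_{t}Z^{n}_{t}$ are at most $C$.

Put $\tilde X\df X+Y^{n}$. In It\^o's formula for $Z^{n}V(\tilde X)$ the
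covariation term cancels the term $Z^{n}\xi\cdot\nabla V$. Hence, by \eqref{E-sub},
\[
Z^{n}_{t}\,V(\tilde X_{t})+\int_{0}^{t}Z^{n}_{s}\,w(\tilde X_{s})\,\D s\,,
\qquad t\le\theta_{n}\,,
\]
is a nonnegative local submartingale. Its supremum is integrable by
Lemmas~\ref{L-mom} and~\ref{L-exp}, because $V\le C(1+\bar G)$ and $Y^{n}$ is
bounded. Therefore
\begin{equation}\label{E-three}
V(y)\le\Exp\biggl[\int_{0}^{\theta_{n}}Z^{n}_{t}\,w(\tilde X_{t})\,\D t\biggr]
+C\Exp\bigl[1+\bar G(X_{\theta})\bigr]
+C\Exp\bigl[\Ind_{\Omega_{n}}\zeta_{n}\bigl(1+\bar G(X_{\theta_{n}})\bigr)\bigr]\,.
\end{equation}
Split the first term according to the attempts. By H\"older's inequality,
Lemma~\ref{L-mom}, \eqref{E-xi} and \eqref{E-sum}, it is at most
\[
C\sum_{j\le n}T_{j}^{m(d+1)+1}\,\Prob(\Omega_{j})^{1/2}\le C\rho^{2m(d+1)+2}\,.
\]
The second term is at most $C\rho^{2}$ by \eqref{E-Dynkin}. It remains to show
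that, for fixed $y$, the third term tends to $0$ as $n\to\infty$.

\emph{Step 3: the last attempt.}
By Lemmas~\ref{L-mom} and~\ref{L-exp}, the fourth moment of
$1+\bar G(X_{\theta_{n}})$ is at most $\E^{CT_{n}}$. By H\"older's inequality and
\eqref{E-tail}, the event $\{\zeta_{n}>\E^{\Lambda}\}$ therefore contributes at most
\[
C\exp\bigl(CT_{n}-\Lambda^{2}T_{n}/(C\rho^{2})\bigr)
\]
to the third term. Fix $\Lambda$, a large multiple of $\rho$, so that this tends to
$0$. The choice does not depend on $n$. By \eqref{E-Dynkin}, the complementary
event contributes at most
\[
C\E^{\Lambda}\Bigl(\Exp\bigl[\Ind_{\Omega_{n}}\bar G(X_{S_{n}})\bigr]
+T_{n}\Prob(\Omega_{n})\Bigr)\,,
\]
and $T_{n}\Prob(\Omega_{n})\to0$ by \eqref{E-sum}. Let
$\Gamma\df\int_{0}^{\tc(\theta)}w(X_{t})\,\D t$. By \eqref{E-Markov} and
\eqref{E-Dynkin}, $\Exp[\Gamma]\le C(1+\Exp[\theta])<\infty$. Since
$S_{n}\le\theta$, \eqref{E-Markov} also gives
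$\bar G(X_{S_{n}})\le\Exp[\Gamma\mid\sF_{S_{n}}]$. Hence
\[
\Exp\bigl[\Ind_{\Omega_{n}}\bar G(X_{S_{n}})\bigr]
\le\Exp\bigl[\Ind_{\Omega_{n}}\Gamma\bigr]\xrightarrow[n\to\infty]{}0\,.
\]
We conclude from \eqref{E-three} that $V(y)\le C(1+\abs{y})^{2m(d+1)+2}$.
\end{IEEEproof}

\subsection{From polynomial growth to optimality}

A control in $\Uo$ need not have enough moments for It\^o's formula to be applied
to $V$ up to time $\tc$. We get around this by first following a path driven by an
independent noise, so that the time horizon is known in advance.

\begin{IEEEproof}[Proof of Theorem~\ref{T-comp}\,(ii)]
Let $V\le C(1+\abs{x}^{q})$ with $q\ge m$, and fix $\lambda\in(0,1)$. We claim that
\begin{equation}\label{E-lambda}
V(\lambda x+z)\le C_{\lambda}\bigl(G(x)+(1+\abs{z})^{q'}\bigr)
\qquad\forall x,z\in\RR^{d}\,.
\end{equation}
Let $W$ and $W'$ be independent Wiener processes. Let $X'$ be the process controlled
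by $v$ from $x$ and driven by $W'$, and let $\tau'$ be its hitting time of $B$.
Put $s\df(1+\lambda^{2})^{1/2}$. Then $(W-\lambda W')/s$ is a Wiener process for the
filtration of $(W,W')$. Let $N$ be the trajectory that Lemma~\ref{L-noise} assigns
to it, with initial state $z/s$ and $\varepsilon=(1-\lambda)/s$. Since $K$ is
convex, $X\df\lambda X'+sN$ is a $K$-trajectory from $\lambda x+z$ driven by $W$.

This remains true conditionally on the whole path of $W'$, and $\tau'$ is then a
finite deterministic time. So \eqref{E-sub}, It\^o's formula and Lemma~\ref{L-mom}
give
\[
V(\lambda x+z)\le\Exp\biggl[\int_{0}^{\tau'}w(X_{t})\,\D t+V(X_{\tau'})\biggm|W'\biggr]\,.
\]
By quasiconvexity, $w(X_{t})\le w(X'_{t})+w\bigl(sN_{t}/(1-\lambda)\bigr)$.
Also $V(X_{\tau'})\le C(1+\abs{N_{\tau'}}^{q})$, since $X'_{\tau'}\in B$.
Take expectations and apply Lemma~\ref{L-noise} with $S=\tau'$. As
$\Exp[\tau']\le G(x)$, we obtain \eqref{E-lambda}.

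Now let $X'$ be driven by $W$ itself, again with hitting time $\tau'$. Let $N$ be
the trajectory of Lemma~\ref{L-noise} for $W$, with $z=0$ and $\varepsilon=1$.
Then $X\df\lambda X'+(1-\lambda)N$ is a $K$-trajectory from $\lambda x$. By
\eqref{E-lambda},
\[
V(X_{S})\le C_{\lambda}\bigl(G(X'_{S})+(1+\abs{N_{S}})^{q'}\bigr)\,.
\]
The right side is uniformly integrable over stopping times $S\le\tau'$: the first
term by \eqref{E-Markov}, and the second because Lemma~\ref{L-noise} bounds its
second moment. We may therefore remove the localization in It\^o's formula, and get
\[
V(\lambda x)\le\Exp\biggl[\int_{0}^{\tau'}\bigl(w(X'_{t})+w(N_{t})\bigr)\,\D t
+C\bigl(1+\abs{N_{\tau'}}^{q}\bigr)\biggr]\le C\bigl(1+G(x)\bigr)\,.
\]
Here $C$ does not depend on $\lambda$. Let $\lambda\uparrow1$.
\end{IEEEproof}

We now return to the original model \eqref{E-sde} and the original coordinates.

\begin{IEEEproof}[Proof of Theorem~\ref{T-ver}]
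Theorem~\ref{T-known}\,(a) shows that (a) implies (b). If (b) holds with the
selector $v$, then $V=\Psi^{v}$ by Theorem~\ref{T-known}\,(c), which gives (c).
Since $L^{u}V\ge\varrho-c\ge-Cw$, Theorem~\ref{T-comp} applies to $V$. Its first
part and \eqref{E-equiv} show that (c) implies (d).

Assume (d). Parts (a) and (b) of Theorem~\ref{T-known}, applied to a selector of
$V$, exclude $\varrho<\varrho^{*}$. Let $v^{*}$ be a selector of $V^{*}$, so that
$v^{*}\in\Uo$ and $V^{*}=\Psi^{v^{*}}$. By Theorem~\ref{T-comp}\,(ii),
$V\le C(1+G^{v^{*}})$. Hence $\{V(X_{S}):S\le\tc\}$ is uniformly integrable under
$v^{*}$, and
\[
V(x)\le\Exp^{v^{*}}_{x}\biggl[\int_{0}^{\tc}\bigl(c_{v^{*}}(X_{t})-\varrho\bigr)\,\D t
+V(X_{\tc})\biggr]\,.
\]
Subtracting \eqref{E-rep}, we see that $V-V^{*}$ attains its supremum over $\RR^{d}$
in $B$. But $L^{v^{*}}(V-V^{*})\ge\varrho-\varrho^{*}\ge0$. By the strong maximum
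principle $V-V^{*}$ is constant. Thus $V=V^{*}$ and $\varrho=\varrho^{*}$.
\end{IEEEproof}

\section{Convergence of the Policy Iteration Algorithm}\label{S-PIA}

In Algorithm~\ref{A-PIA} we have $L^{v_{k+1}}V_{k}+c_{v_{k+1}}\le\varrho_{k}$ a.e.
By Theorem~\ref{T-known}\,(b), $v_{k+1}\in\Uo$ and $\varrho_{k+1}\le\varrho_{k}$,
so the algorithm is well defined. The next lemma needs neither (H1) nor (H2).
For $R_{k}\equiv\infty$ it is the convergence result of
\cite[Theorem~4.4]{Meyn} and \cite{Ara12}. We give a proof that covers finite radii.

\begin{lem}\label{L-PIA}
The pairs $(V_{k},\varrho_{k})$ converge to a solution
$(\hat V,\hat\varrho)\in\Cc^{2}(\RR^{d})\times\RR$ of \eqref{E-HJB}, and
$V_{k}\to\hat V$ in $\Cc^{1}$ on compact sets. Moreover
$-C\le\hat V\le C(1+\abs{V_{0}})$.
\end{lem}

\begin{IEEEproof}
Choose $r,\varepsilon>0$ such that $c\ge\varrho_{0}+\varepsilon$ outside $B_{r}$.
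Suppose $f\in\Sobl(\RR^{d})$ has mean zero on $B_{r}$, attains its infimum over
$\RR^{d}$ in $\overline B_{r}$, and satisfies $L^{v}f\le\eta$ for some stationary
Markov control $v$ and some constant $\eta\ge0$. Since $a$ is locally Lipschitz, the
weak Harnack inequality \cite[Theorem~8.18]{GT} applies to $f-\inf f$, and bounds
its mean on $B_{r}$ by $C_{r}\eta$, with $C_{r}$ independent of $v$. Thus
\begin{equation}\label{E-Harnack}
f\ge-C_{r}\eta\,.
\end{equation}

Let $\bar V_{k}$ be $V_{k}$ minus its mean on $B_{r}$, and put
$M\df C_{r}(\varrho_{0}+\varepsilon)$. By \eqref{E-rep} and \eqref{E-Harnack},
$\bar V_{k}\ge-M$. Next let
\[
\delta_{k}\df(\varrho_{k}-\varrho_{k+1})/\varepsilon\,,\qquad
f\df(1+\delta_{k})\bar V_{k}-\bar V_{k+1}\,,\qquad v\df v_{k+1}\,.
\]
Then $L^{v}f\le\delta_{k}(\varrho_{k}+\varepsilon-c_{v})$, and the right side is
non-positive outside $B_{r}$. Apply It\^o's formula and Fatou's lemma to
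$\bar V_{k}$, and \eqref{E-rep} to $\bar V_{k+1}$. This gives
$f(x)\ge\Exp^{v}_{x}[f(X_{\tc})]$, where $\tc$ is the hitting time of
$\overline B_{r}$. So \eqref{E-Harnack} yields $f\ge-M\delta_{k}$, that is,
\[
0\le\bar V_{k+1}+M\le(1+\delta_{k})(\bar V_{k}+M)\,.
\]
Since $\sum_{k}\delta_{k}<\infty$, the functions $\bar V_{k}$, and hence $V_{k}$,
converge pointwise. They satisfy the stated bounds uniformly in $k$.

By interior estimates \cite[Theorem~9.11]{GT}, the convergence holds weakly in
$\Sobl$, and in $\Cc^{1}$ on compact sets. On $B_{R_{k}}$ we have
\[
a^{ij}\partial_{ij}V_{k+1}+H(x,\nabla V_{k})
+b(x,v_{k+1})\cdot\nabla(V_{k+1}-V_{k})=\varrho_{k+1}\,.
\]
Thus the limit solves \eqref{E-HJB} a.e. It is of class $\Cc^{2}$ by
\cite[Theorem~9.19]{GT}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T-PIA}]
The limit in Lemma~\ref{L-PIA} satisfies condition (c) of Theorem~\ref{T-ver} with
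$v=v_{0}$. It therefore equals $(V^{*},\varrho^{*})$. For the last assertion take
$R_{k}=k+1$, so that $v_{k}=v_{0}$ outside $B_{k}$.
\end{IEEEproof}

We finally show that linearity of the dynamics is not enough by itself. Let
\begin{equation}\label{E-ex}
\D X_{t}=U_{t}\,\D t+\sqrt2\,\D W_{t}\,,\qquad\Act=[-2,2]\,,\qquad
c(x,u)=\abs{x}+(\abs{u}-1)^{+}f(\abs{x})\,,
\end{equation}
with $f\ge0$. Here $M^{*}=\infty$. The control $-\sgn x$ has cost $1$, so
$\varrho^{*}\le1$. We have $H(x,p)=\abs{x}-\abs{p}-(\abs{p}-f(\abs{x}))^{+}$.
Let $\check V$ be the function \eqref{E-Vrho} with $\varrho=2$. Then $(\check V,2)$
solves \eqref{E-HJB} whenever $f(x)\ge\check V'(x)=x+\E^{x}-1$ for $x\ge0$.

\begin{prop}\label{P-ex}
Consider the model \eqref{E-ex}.
\begin{itemize}
\item[(a)] If $f(x)=x+\E^{x}-1$, then $(\check V,2)$ is compatible, although
$2>\varrho^{*}$.
\item[(b)] If $f(x)=x+\bigl(2+\sin\sqrt{1+x}\,\bigr)\E^{x}$, then $(\check V,2)$ is
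not compatible, but it is the limit of a run of the PIA with $R_{k}\equiv\infty$.
\end{itemize}
\end{prop}

\begin{IEEEproof}
(a) The control $-2\sgn x$ is a selector of $\check V$. Its invariant density is
$\E^{-2\abs{x}}$, and integration shows that its cost is $2$.

(b) Since $f>\check V'$, the only selector of $\check V$ away from $0$ is $-\sgn x$,
whose cost is $1$. So the pair is not compatible.

For a Borel set $E\subset[1,\infty)$ of infinite measure, let
$v_{E}(x)\df-(1+\Ind_{E}(\abs{x}))\sgn x$, and let $\nu(x)$ be the measure of
$E\cap[0,x]$. The invariant density is proportional to
$\psi(x)=\E^{-\abs{x}-\nu(\abs{x})}$, and $s\df\beta(v_{E})-1$ is finite. The
function $\Psi^{v_{E}}$ is even, and for $x\ge0$ its derivative is
$p(x)=\psi(x)^{-1}\int_{x}^{\infty}(c_{v_{E}}-1-s)\psi\,\D y$. Write
\[
p(x)=x-s+q(x)\E^{x}\,,\qquad\phi_{s}(x)\df2+\sin\sqrt{1+x}+s\E^{-x}\,.
\]
Then $p-f=(q-\phi_{s})\E^{x}$. The Poisson equation becomes
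$q'=\Ind_{E}(q-\phi_{s})$, with $q(0)=s$ and $q\E^{-\nu}\to0$ at infinity. Therefore
\begin{equation}\label{E-q}
q(x)=\int_{x}^{\infty}\phi_{s}(y)\,\E^{\nu(x)-\nu(y)}\,\D\nu(y)\,,
\end{equation}
which is an average of $\phi_{s}$ over $E\cap[x,\infty)$. Taking $x=0$ gives
$1<s\le3/(1-\E^{-\inf E})$, and hence $1\le q\le3+s$.

Suppose $s\le\frac72$. On $(0,1]$ we have $q=s$, which gives $p>0$ and $q<\phi_{s}$.
On $[1,\infty)$ we have $p\ge1-s+\E>0$. Hence $v_{E'}$, with
$E'\df\{q>\phi_{s}\}\subset[1,\infty)$, is a selector of $\Psi^{v_{E}}$.

Call $E$ \emph{rich} if, for each compact interval $J\subset(-\frac\pi2,\frac\pi2)$,
it contains $I_{n}(J)\df\{x:\sqrt{1+x}-2\pi n\in J\}$ for all large $n$. Rich sets
have infinite measure. We claim that $E'$ is rich if $E$ is. Given $J$, choose such
an interval $J'$ with $J$ in its interior. For some $\delta>0$, all large $n$ and
all $x\in I_{n}(J)$, we have $[x,x+\delta n]\subset I_{n}(J')\subset E$, and
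$\phi_{s}'\ge\delta/n$ on this interval. By \eqref{E-q},
\[
q(x)-\phi_{s}(x)\ge\frac{\delta}{n}\int_{0}^{\delta n}t\E^{-t}\,\D t-6\E^{-\delta n}>0
\]
for large $n$, which proves the claim.

Start from $E_{0}=[3,\infty)$, for which $s<\frac72$, and let $E_{k+1}=E_{k}'$.
Since the costs do not increase, the controls $v_{E_{k}}$ form a run of the PIA.
By Lemma~\ref{L-PIA}, the corresponding $s_{k}$ and $q_{k}$ converge to some
$\hat s$ and $\hat q$, with $1\le\hat q\le\frac{13}{2}$ and $\hat q(0)=\hat s$.
The HJB equation reads $\hat q'=(\hat q-\phi_{\hat s})^{+}$. For every
$\varepsilon>0$ the set $\{\phi_{\hat s}<1+\varepsilon\}$ has infinite measure, so
$\hat q$ would be unbounded if it exceeded $1$ anywhere. Thus $\hat q\equiv1$ and
$\hat s=1$, and the limit is $(\check V,2)$.
\end{IEEEproof}

\section{Concluding Remarks}\label{S-concl}

Under (H1) and (H2), the optimality of a solution of the HJB that is bounded below
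can be decided by computing the average cost of one of its selectors. Ordinary
policy iteration already converges to the optimum, so the transfinite recursion of
\cite{Ara13} is not needed. Proposition~\ref{P-ex}\,(b) shows that the phenomenon
which motivated that recursion does occur for general near-monotone costs.

Our argument gives no rate of convergence for the PIA. Linearity is used to make
the difference of two trajectories with the same input independent of that input,
and to form convex combinations of trajectories. We make no claim about drifts
that are nonlinear at infinity.

\begin{thebibliography}{99}

\bibitem{Ara13}
A.~Arapostathis, ``On the non-uniqueness of solutions to the average cost HJB for
controlled diffusions with near-monotone costs,'' arXiv:1309.6307, 2013.

\bibitem{book}
A.~Arapostathis, V.~S. Borkar, and M.~K. Ghosh, \emph{Ergodic Control of Diffusion
Processes}. Cambridge University Press, 2011.

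\bibitem{ABP}
A.~Arapostathis, A.~Biswas, and G.~Pang, ``Ergodic control of multi-class
$M/M/N+M$ queues in the Halfin--Whitt regime,'' \emph{Ann. Appl. Probab.},
vol.~25, no.~6, pp. 3511--3570, 2015.

\bibitem{Kleinman}
D.~L. Kleinman, ``On an iterative technique for Riccati equation computations,''
\emph{IEEE Trans. Automat. Control}, vol.~13, no.~1, pp. 114--115, 1968.

\bibitem{Meyn}
S.~P. Meyn, ``The policy iteration algorithm for average reward Markov decision
processes with general state space,'' \emph{IEEE Trans. Automat. Control},
vol.~42, no.~12, pp. 1663--1680, 1997.

\bibitem{Ara12}
A.~Arapostathis, ``On the policy iteration algorithm for nondegenerate controlled
diffusions under the ergodic criterion,'' in \emph{Optimization, Control, and
Applications of Stochastic Systems}. Birkh\"auser, 2012, pp. 1--12.

\bibitem{WZ}
Z.~Wang and Z.~Zhou, ``Infinite-horizon policy iteration for controlled diffusions
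with unbounded coefficients,'' arXiv:2612.43583.

\bibitem{ATW}
M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang, ``Harnack inequality and heat kernel
estimates on manifolds with curvature unbounded below,'' \emph{Bull. Sci. Math.},
vol.~130, pp. 223--233, 2006.

\bibitem{PZ}
E.~Priola and J.~Zabczyk, ``Null controllability with vanishing energy,''
\emph{SIAM J. Control Optim.}, vol.~42, no.~3, pp. 1013--1032, 2003.

\bibitem{Priola}
E.~Priola, ``One-side Liouville theorems under an exponential growth condition for
Kolmogorov operators,'' arXiv:2405.03410, 2024.

\bibitem{KLT}
A.~E. Kogoj, E.~Lanconelli, and G.~Tralli, ``One-side Liouville theorem for
hypoelliptic Ornstein--Uhlenbeck operators having drifts with imaginary
spectrum,'' arXiv:2504.13673, 2025.

\bibitem{GK}
I.~Gy\"ongy and N.~Krylov, ``Existence of strong solutions for It\^o's stochastic
equations via approximations,'' \emph{Probab. Theory Related Fields}, vol.~105,
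no.~2, pp. 143--158, 1996.

\bibitem{Krylov}
N.~V. Krylov, \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{SSY}
H.~J. Sussmann, E.~D. Sontag, and Y.~Yang, ``A general result on the stabilization
of linear systems using bounded controls,'' \emph{IEEE Trans. Automat. Control},
vol.~39, no.~12, pp. 2411--2425, 1994.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of
Second Order}, 2nd~ed. Springer, 1983.

\bibitem{Ramponi}
F.~Ramponi, D.~Chatterjee, A.~Milias-Argeitis, P.~Hokayem, and J.~Lygeros,
``Attaining mean square boundedness of a marginally stable noisy linear system with
a bounded control input,'' arXiv:0907.1436, 2009.

\end{thebibliography}
\end{document}
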